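# An Exact Fault Tolerance Threshold for Cooperative Cruise Control of Long, Lightly Damped Trains with Bounded Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many actuator faults cooperating multi-carriage trains can tolerate when their forces are bounded. The trains have identical third-order carriages and are long and lightly damped, meaning that a quality factor $Q$ is sufficiently large. A margin is assigned to each arrangement of faults. If it is positive, a decentralized saturated controller keeps the tracking errors within a constant multiple of those that full force produces during one round trip of a coupler wave, provided they start at that scale. The errors converge to zero if the faults end. The controller uses the reference but needs no fault diagnosis. If the margin of a fixed arrangement is negative at a constant load, periodic faults raise the velocity error by a factor of order $Q$ under every controller. The worst arrangement is found in closed form. For runaway actuators as strong as the healthy ones and zero load, the threshold fraction is $1-1/\sqrt2$, whereas a rigid-body model predicts $1/2$.

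## 1. Introduction

Cooperative cruise control allows high-speed trains to follow one another closely; see the survey by Wu et al. (2023). Close following is safe only if the position and velocity constraints survive actuator faults. Zhang and Chen (2022) studied this problem for a third-order multi-particle model. Their observer estimates constant and periodic faults, and their controller cancels each fault in the carriage where it occurs. This requires every actuator to obey its command and to have enough force in reserve. Otherwise, the other carriages must oppose the fault through the couplers, and one needs to know how many faults they can withstand.

A single-particle model gives a simple answer. Let each healthy actuator supply a force up to $U$, and let the reference motion require up to $L<U$ per carriage. Suppose a fraction $\alpha$ of the actuators run away, producing arbitrary forces up to $F$. The force balance then requires $\alpha<(U-L)/(U+F)$. In a multi-particle train, however, the faults can excite a wave whose nodes lie near the healthy actuators. We show that the threshold for long, lightly damped trains is

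$$\alpha^*=1-\sqrt{\frac{F+L^2/U}{F+U}}. \tag{1}$$

Earlier work approaches the question from three directions. The first is controller design. Adaptive fault compensation for trains was studied by Mao et al. (2017), and funnel control with redundant actuators by Berger (2021). More recently, Dong et al. (2026) treated prescribed performance under limited and degraded actuation, and Trakas et al. (2026) treated safe platooning under input constraints. Our concern is the limit that applies to all designs.

The second is resilience to loss of control authority, which is the closest formulation to ours. Building on Hájek (1974), Bouvier and Ornik (2023) characterized resilient stabilizability of linear systems. Their condition requires the healthy actuators to be able to cancel the faulty input instantaneously, which is impossible for a runaway carriage. For such nonresilient cases, Bouvier et al. (2023) derived Lyapunov bounds that depend on the natural damping.

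The third is vibration theory. Den Hartog (1931) found the resonant force that dry friction can contain in one oscillator, and Chitour et al. (2021) analyzed strings with set-valued boundary damping and disturbances. Privat et al. (2013) studied how observability of a string depends on the observation set. That problem is quadratic and separates into modes. Amplitude bounds lead to an $L^1$ problem in which the harmonics interact.

This paper makes three contributions. The first two assume identical carriages and a sufficiently large quality factor $Q$.

1. A margin is defined for any arrangement of weakened, dead and runaway actuators. When it is positive, a decentralized controller with access to the reference achieves normalized error bounds independent of the number and lengths of the trains, from initial errors of the same order.
2. When the margin of a fixed arrangement is negative at a constant load, periodic faults force a normalized velocity error of order $Q$. This holds even if the controller is centralized and knows the faults in advance.
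3. An explicit formula, obtained from a rearrangement inequality, decides the sign of the worst margin over all arrangements and yields (1). Randomly located faults recover the rigid-body threshold with high probability.

Section 2 formulates the problem, and Section 3 analyzes the margin. Section 4 gives the controller, and Section 5 proves the converse. Section 6 contains a numerical example, and Section 7 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Modeling

We use the model of Zhang and Chen (2022) with identical carriages, and add force limits and loss of effectiveness. Train $i=1,\dots,N$ has $M_i\ge2$ carriages, governed by

$$\begin{aligned}
\dot x_{ij}&=v_{ij},\\
m\dot v_{ij}&=\tau_{ij}+B_{i(j-1)}-B_{ij}-mR(v_{ij}),\\
\dot\tau_{ij}&=-r\tau_{ij}+r(\kappa_{ij}u_{ij}+f_{ij}).
\end{aligned}\tag{2}$$

The coupler forces are $B_{i0}=B_{iM_i}=0$ and

$$B_{ij}=aq_{ij}+b\dot q_{ij},\qquad q_{ij}=x_{ij}-x_{i(j+1)}-d_p,\qquad 1\le j<M_i,$$

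where $d_p$ is the nominal carriage spacing and $m,a,b,r>0$. The resistance $R$ is bounded and has Lipschitz constant $c$. An example is the Davis formula, held constant outside the operating velocity range.

The input $u_{ij}$, effectiveness $\kappa_{ij}$ and fault $f_{ij}$ are measurable functions with

$$|u_{ij}|\le U,\qquad 0\le U_{ij}/U\le\kappa_{ij}\le1,\qquad |f_{ij}|\le F_{ij}\le F. \tag{3}$$

The constants $U_{ij}$ and $F_{ij}$ are unknown to the controller. We assume $|\tau_{ij}(0)|\le U+F$, and this bound then holds for all time.

Call $W_{ij}=U_{ij}-F_{ij}$ the *net authority* of a carriage. The *profile* of train $i$ is the step function $W_i$ on $[0,1]$ that equals $W_{ij}$ on $[(j-1)/M_i,j/M_i)$.

**Example 2.1.** A healthy actuator has $(U_{ij},F_{ij})=(U,0)$. A trailer is covered by $(0,0)$, and a runaway actuator by $(0,F)$. The faults of Zhang and Chen (2022) correspond to $U_{ij}=U$, with $f_{ij}$ a constant plus a sinusoid.

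Let $x_0$ be the reference position and $v_0=\dot x_0$. The load per carriage is $\ell=m(\dot v_0+R(v_0))$, and the command that produces it is $\ell^*=\ell+\dot\ell/r$. We assume that $\ell$ is locally absolutely continuous and $|\ell|,|\ell^*|\le L$. Finally, define

$$T_i=2M_i\sqrt{m/a},\qquad Q_i=\frac1{1/M_i+cT_i}.$$

Here $T_i$ is the round-trip time of a long coupler wave. The quality factor $Q_i$ is large when the train is long and the resistance has little effect during one round trip.

### 2.2 Preliminary Manipulation

With $d_s$ the desired distance between trains, the tracking errors are

$$e_{ij}=x_{ij}-x_0+id_s+d_p\Big(j-1+\sum_{l<i}(M_l-1)\Big).$$

The proofs treat one train and omit $i$. They use units in which $m=a=U=1$, so that $T=n:=2M$ and $1/Q=2/n+cn$. Let $\Lambda$ be the Laplacian of the path with $M$ vertices. Then $q_j=e_j-e_{j+1}$ and

$$\ddot e+\Lambda(e+b\dot e)=h,\qquad h=\tau-\ell\mathbf 1-\delta,\qquad |\delta_j|\le c|\dot e_j|, \tag{4}$$

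where $\delta_j=R(v_j)-R(v_0)$.

Constants may depend on $b/\sqrt{am}$, $r\sqrt{m/a}$, $F/U$ and the data named in each statement. They never depend on $N$, $M_i$, $c$ or $t$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(t_1,t)$ for a fixed $t_1$. The symbol $O(1)$ denotes a term that is bounded as $t\to\infty$, with a bound that may depend on the solution.

**Lemma 1.** If $\dot e$ and $q$ in (4) are bounded, then

$$b\|\dot q\|^2=\langle h,\dot e\rangle+O(1),\qquad \|\ddot e\|^2+\|\Lambda e\|^2\le4\|\dot q\|^2+2\|h\|^2+O(1).$$

*Proof.* Multiply (4) by $\dot e$ and integrate to obtain the identity. Multiplying by $z=\ddot e$ or $z=\Lambda e$ gives $\|z\|^2=\|\dot q\|^2+\langle h,z\rangle+O(1)$. Young's inequality gives the bound. ∎

### 2.3 Objectives

Let $\tilde x_i=e_{(i-1)M_{i-1}}-e_{i1}$ for $i\ge2$, $\tilde x_1=-e_{11}$, and $\tilde v_i=\dot{\tilde x}_i$. The requirements of Zhang and Chen (2022) are:

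- **R1:** $q_{ij}\to0$ and $\dot q_{ij}\to0$.
- **R2:** $-\rho_2<\tilde x_i(t)<\rho_1$ for all $t\ge0$, and $\tilde x_i\to0$.
- **R3:** $-\sigma_2<\tilde v_i(t)<\sigma_1$ for all $t\ge0$, and $\tilde v_i\to0$.

We require the constraints under all faults satisfying (3), and the limits when the faults eventually end. Performance is measured by the normalized error

$$\mathcal E_i(t)=\max_j\max\Big\{\frac{m|e_{ij}|}{UT_i^2},\ \frac{m|\dot e_{ij}|}{UT_i},\ \frac{a|q_{ij}|}{2M_iU}\Big\}.$$

The first two entries compare the errors with the effect of full force over one round trip. The third compares the elastic coupler force with the total traction of the train. The problem is to decide when $\mathcal E_i$ can be bounded independently of $Q_i$.

## 3. Fault Tolerance Margin

Let $\mathbb S=\mathbb R/\mathbb Z$. Unfold the train onto $\mathbb S$ by sending the relative position $\zeta\in[0,1]$ to the two points $\pm\zeta/2$. A bounded profile $W$ becomes the even function $w(\xi)=W(2|\xi|)$, $|\xi|\le1/2$. By d'Alembert's formula, a free wave of shape $\varphi\in L^1(\mathbb S)$ has velocity

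$$\Pi_t\varphi(\xi)=\tfrac12[\varphi(\xi-t)+\varphi(-\xi-t)].$$

The mean power that the actuators can be sure to remove from this wave is

$$J_W(\varphi)=\int_0^1\!\!\int_{\mathbb S}w\,|\Pi_t\varphi|\,d\xi\,dt=\int_0^1W(\zeta)D_\varphi(\zeta)\,d\zeta,$$

where $D_\varphi(\zeta)=\frac12\int_{\mathbb S}|\varphi(t+\zeta)+\varphi(t)|\,dt\le\|\varphi\|_1$. Define the *margin*

$$\Gamma(W,L)=\inf_{\|\varphi\|_1=1}\Big\{J_W(\varphi)-L\Big|\int_{\mathbb S}\varphi\Big|\Big\}. \tag{5}$$

The choice $\varphi=1$ gives the rigid-body balance

$$\Gamma(W,L)\le\int_0^1W-L. \tag{6}$$

Let $W^\uparrow$ be the nondecreasing rearrangement of $W$. Define its generalized Lorenz curve and a truncated area under that curve by

$$\mathcal L(s)=\int_0^sW^\uparrow,\qquad \Gamma^*=\int_0^1\min\{\mathcal L(s),\mathcal L(1)-L\}\,ds.$$

The number $\Gamma^*$ does not depend on the order of the carriages.

**Theorem 1.** Let $W$ be bounded and measurable, and let $L\ge0$.

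(a) If $\Gamma^*>0$, then $\Gamma(W,L)\ge\Gamma^*$.

(b) Let $W^\flat(\zeta)=W^\uparrow(1-|1-2\zeta|)$, which places the weakest carriages at both ends. Then $\Gamma(W^\flat,L)=\Gamma^*$ if $\Gamma^*>0$, and $\Gamma(W^\flat,L)<0$ if $\Gamma^*<0$.

(c) If $\mathcal L(1)\ge L$, then $\Gamma(W,L)\ge\frac12(\mathcal L(1)-L)-\sup_{l\ne0}|\hat W(l)|$, where $\hat W(l)$ are the Fourier coefficients of $W$ on $[0,1]$.

*Proof.* For $z>0$, put $\chi_z=\operatorname{sign}(\varphi)1_{\{|\varphi|>z\}}$, so that $\varphi=\int_0^\infty\chi_z\,dz$. Each $\chi_z$ is an odd nondecreasing function of $\varphi$. Hence $\chi_z(x)+\chi_z(y)$ is zero or has the sign of $\varphi(x)+\varphi(y)$. It follows that

$$J_W(\varphi)=\int_0^\infty J_W(\chi_z)\,dz,\qquad \|\varphi\|_1=\int_0^\infty\|\chi_z\|_1\,dz,\qquad \Big|\int\varphi\Big|\le\int_0^\infty\Big|\int\chi_z\Big|\,dz.$$

For (a) and (c), it therefore suffices to consider $\chi=1_A-1_B$ with $A$ and $B$ disjoint. Put

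$$\lambda=|A|+|B|,\qquad \mu=\big||A|-|B|\big|,\qquad \mathcal C(\zeta)=\int1_A(t+\zeta)1_B(t)\,dt.$$

Checking the possible values of $\chi$ gives

$$D_\chi(\zeta)=\lambda-\mathcal C(\zeta)-\mathcal C(-\zeta). \tag{7}$$

(a) We use the Riesz–Sobolev inequality on the circle (Friedberg and Luttinger, 1976; Baernstein, 1989). For nonnegative measurable $g_1,g_2,g_3$ on $\mathbb S$, it states that $\iint g_1(x)g_2(y)g_3(x-y)\,dx\,dy$ does not decrease when each function is replaced by its symmetric nonincreasing rearrangement.

Apply it to $1_A$, $1_B$ and $W+\|W\|_\infty$. The added constant contributes equally to both sides. For arcs centered at zero, the right side of (7) equals $\max\{\mu,\min\{s,\lambda\}\}$, where $s=2\operatorname{dist}(\zeta,\mathbb Z)$. Therefore

$$J_W(\chi)\ge\int_0^1W^\uparrow(1-s)\max\{\mu,\min\{s,\lambda\}\}\,ds=\mu\mathcal L(1)+\int_\mu^\lambda\mathcal L(1-s)\,ds.$$

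With $\Omega(s)=\min\{\mathcal L(1-s),\mathcal L(1)-L\}$, this gives $J_W(\chi)-L\mu\ge\int_0^\lambda\Omega$.

The function $\mathcal L$ is convex, $\mathcal L(0)=0$, and $\int_0^1\Omega=\Gamma^*>0$. Thus $\Omega$ is positive and nonincreasing on some interval $[0,s_0)$ and nonpositive afterwards. If $\lambda\ge s_0$, then $\int_0^\lambda\Omega\ge\Gamma^*\ge\lambda\Gamma^*$. If $\lambda<s_0$, then $\int_0^\lambda\Omega\ge(\lambda/s_0)\int_0^{s_0}\Omega\ge\lambda\Gamma^*$. Since $\lambda=\|\chi\|_1$, (a) follows.

(b) If $\mathcal L(1)<L$, then $\Gamma^*<0$ and (6) applies. Otherwise, convexity gives $\{\mathcal L\le\mathcal L(1)-L\}=[0,1-\mu]$ for some $\mu\in[0,1]$. Let $\varphi=1$ on an arc of length $(1+\mu)/2$ and $\varphi=-1$ elsewhere. Then $D_\varphi(\zeta)=\max\{\mu,|1-2\zeta|\}$, and

$$J_{W^\flat}(\varphi)-L\mu=\mu(\mathcal L(1)-L)+\int_0^{1-\mu}\mathcal L=\Gamma^*.$$

Together with (a), this proves (b).

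(c) Let $\epsilon=\sup_{l\ne0}|\hat W(l)|$. Equation (7) and Parseval's identity give

$$J_W(\chi)\ge\mathcal L(1)(\lambda-2|A||B|)-2\epsilon\sqrt{|A||B|}.$$

The claim follows from $\lambda-2|A||B|\ge\max\{\mu,\lambda/2\}$ and $2\sqrt{|A||B|}\le\lambda$. ∎

**Remark 3.1.** For $W=1_H$ and $L=0$, Theorem 1 is an $L^1$ observability inequality for the free string: $\int_HD_\varphi\ge\frac12|H|^2\|\varphi\|_1$. The constant is attained when $H$ is a central interval.

## 4. Controller Design

Let $\operatorname{sat}_U$ be the projection onto $[-U,U]$. Every carriage applies

$$u_{ij}=\operatorname{sat}_U\Big(\ell^*-\frac m{T_i}\Big(\dot e_{ij}+\frac k{T_i}e_{ij}\Big)\Big), \tag{8}$$

which uses only its own position and velocity and the common reference.

The analysis needs two lemmas. They concern the equation

$$y_t+y_\xi=\nu y_{\xi\xi}+g\quad\text{on }\mathbb S,\qquad y(\cdot,0)=0, \tag{9}$$

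and the even part of its solution, $p(\xi,t)=\frac12[y(\xi,t)+y(-\xi,t)]$.

The first lemma compares the train with (9), uniformly in time. It adapts Fourier estimates for difference schemes (Thomée, 1965) and the approximation of viscous systems by diffusion waves (Liu and Zeng, 1997). Let $I_j=\{\xi:(j-1)/n\le|\xi|<j/n\}$.

**Lemma 2.** Suppose that $\ddot e+\Lambda(e+b\dot e)=g-\dot\tau/r$ on an interval starting at zero, with $|g_j|,|\tau_j|\le G$ and $|\dot e_j(0)|,|q_j(0)|\le Gn$. In (9), take $\nu=b/(2n)$ and $g(\xi,t)=g_j(nt)$ for $\xi\in I_j$. Then there is $C_0=C_0(G)$ such that

$$|\dot e_j(nt)-np(\xi,t)|\le C_0n\quad(\xi\in I_j),\qquad |q_j(nt)|\le n\|y(\cdot,t)\|_\infty+C_0n.$$

*Proof.* Extend $e$, $g$ and $\tau$ to $n$-periodic sequences invariant under $j\mapsto1-j$. Then $\Lambda$ is a convolution with symbol $\omega^2$, where $\omega=2\sin(\theta/2)$ and $|\theta|\le\pi$. Let $S_t(\theta)$ solve

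$$\ddot S+b\omega^2\dot S+\omega^2S=0,\qquad S_0=0,\quad \dot S_0=1.$$

The impulse responses $K_t$ of $\dot e$ and $\tilde K_t$ of $q$ have symbols $\dot S_t$ and $(1-e^{\mathrm i\theta})S_t$.

Fix $o\in[-\frac12,\frac12]$ and define operators $\mathcal H^\pm_t$ as follows. Regard a sequence as a step function on the cells $[j-1,j)$, evolve it for time $t$ under $Y_t\pm Y_x=\frac b2Y_{xx}$, and sample it at $j-\frac12+o$. These operators have norm one on $\ell^\infty$. By Poisson summation, their symbols are

$$\sum_{\theta'\in\theta+2\pi\mathbb Z}e^{\mathrm io\theta'}\,\frac{\sin(\theta'/2)}{\theta'/2}\,e^{\mp\mathrm it\theta'-bt\theta'^2/2}.$$

Let $\Delta_t$ be any of the four operators

$$K_t-\tfrac12(\mathcal H_t^++\mathcal H_t^-),\qquad \tilde K_t-\tfrac12(\mathcal H_t^+-\mathcal H_t^-),\qquad \partial_tK_t,\qquad \partial_t\tilde K_t.$$

Write $|\Delta_t|$ for its norm on $n$-periodic sequences with the maximum norm. We claim that, uniformly in $o$,

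$$|\Delta_t|\le C(1+t)^{-1/2},\qquad \int_0^\infty|\Delta_t|\,dt\le Cn. \tag{10}$$

The bound for $t\le1$ is immediate, so let $t\ge1$. Near $\theta=0$,

$$S_t=\frac{e^{\lambda_+t}-e^{\lambda_-t}}{\lambda_+-\lambda_-},\qquad \lambda_\pm=-\frac{b\omega^2}2\mp\mathrm i\omega\sqrt{1-\frac{b^2\omega^2}4}=\mp\mathrm i\theta-\frac{b\theta^2}2+O(\theta^3).$$

Away from zero, the equation for $S$ is uniformly exponentially stable. Choose a smooth cutoff $\chi$ with small support, equal to one near zero. Up to a remainder that decays exponentially in $C^1$, the symbols of $K_t$, $\tilde K_t$, their time derivatives and $\mathcal H_t^\pm$ all have the form

$$\sum_\pm e^{\mp\mathrm it\theta}\chi(\theta)A_\pm(\theta)e^{t\varrho_\pm(\theta)},\qquad \varrho_\pm=-\tfrac b2\theta^2+O(\theta^3),$$

with smooth $A_\pm$ and $\varrho_\pm$. The pair $(A_+(0),A_-(0))$ is $(\frac12,\frac12)$ for $K_t$, $(\frac12,-\frac12)$ for $\tilde K_t$, and $(0,0)$ for their time derivatives. It is $(1,0)$ for $\mathcal H_t^+$ and $(0,1)$ for $\mathcal H_t^-$.

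The leading terms therefore cancel in $\Delta_t$. Apart from the remainder, its symbol is $\sum_\pm e^{\mp\mathrm it\theta}\beta_\pm(\theta)$, where, for some $\vartheta>0$,

$$\begin{aligned}
|\beta_\pm|&\le C(|\theta|+t|\theta|^3)e^{-2\vartheta t\theta^2}\le Ct^{-1/2}e^{-\vartheta t\theta^2},\\
|\beta_\pm'|&\le C(1+t\theta^2+t^2\theta^4)e^{-2\vartheta t\theta^2}\le Ce^{-\vartheta t\theta^2}.
\end{aligned}$$

By Parseval's identity, the kernel $(k_l)$ of each term satisfies $\sum_l|k_l|^2(1+(l\mp t)^2/t)\le Ct^{-3/2}$. The Cauchy–Schwarz inequality gives $\sum_l|k_l|\le Ct^{-1/2}$. The same argument with weight $1+l^2$ handles the remainder. This proves the first bound in (10), and also $\int_0^{n^2}|\Delta_t|\,dt\le Cn$.

For $t\ge n^2$, bound $|\Delta_t|$ by the sum of the moduli of its symbol at the $n$ frequencies $2\pi l/n$. The symbol vanishes at zero, so this sum is at most $Ct^{-1/2}e^{-\vartheta t/n^2}$, after decreasing $\vartheta$ if necessary. This completes (10).

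Now apply Duhamel's formula. The initial data enter through finite combinations of shifts of $K_t$ and $\tilde K_t$. These operators are uniformly bounded by (10), so the initial data contribute at most $Cn$. Integration by parts and (10) give the same bound for the contribution of $\dot\tau$. In the contribution of $g$, replacing $K_t$ and $\tilde K_t$ by $\frac12(\mathcal H_t^+\pm\mathcal H_t^-)$ costs at most $Cn$. Finally, since $g$ is even,

$$\Big(\int_0^{nt}\mathcal H^\pm_{nt-s}g(s)\,ds\Big)_j=ny(\pm\xi,t),\qquad n\xi=j-\tfrac12+o.$$

Both estimates follow. ∎

The second lemma bounds (9) independently of the small viscosity $\nu$. The use of nonlinear functions of travelling waves as multipliers goes back to Rabinowitz (1967) and Haraux (2009). Here the damping coefficient $w$ may change sign.

**Lemma 3.** Let $\Gamma(W,L)\ge\gamma>0$. In (9), let $g$ be even in $\xi$, and let $|g|,|W|\le G$. Suppose that, for some function $\ell(t)$ with $|\ell|\le L$,

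$$(g+\ell)\operatorname{sign}p\le-w\qquad\text{wherever }|p|\ge E. \tag{11}$$

There are $\nu_0,C>0$, depending only on $\gamma$, $G$ and $E$, such that $|y|\le C$ whenever $0<\nu\le\nu_0$. The conclusion holds on any time interval starting at zero on which the hypotheses hold.

*Proof.* Assume $\nu\le1$, and note that $L\le G$ by (6). Put $z(x,t)=y(x+t,t)$, so that $z_t=\nu z_{xx}+g(x+t,t)$. For a small $\varepsilon\in(0,1]$, define

$$\varphi=\sinh\varepsilon z,\qquad \psi=\cosh\varepsilon z,\qquad V=\int_{\mathbb S}\psi,\qquad d=\nu\varepsilon^2\int_{\mathbb S}\psi z_x^2.$$

Until $\varepsilon$ is fixed, constants do not depend on it. Part (a) bounds $V$, and part (b) bounds $\max\psi$.

(a) Since $g$ is even, $\dot V=-d+\varepsilon\int g\,\Pi_t\varphi$. Also $\Pi_t\varphi=\tanh(\varepsilon p)\Pi_t\psi$. Thus $\Pi_t\varphi$ has the sign of $p$, and $|\Pi_t\varphi|\le\varepsilon E\,\Pi_t\psi$ where $|p|<E$. Condition (11) gives

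$$\dot V\le-d-\varepsilon\Big(\int w|\Pi_t\varphi|-L\Big|\int\varphi\Big|\Big)+C\varepsilon^2V. \tag{12}$$

Consider the interval between two consecutive integers, relabelled $[0,1]$. Write $V_0=V(0)$, $V_1=V(1)$ and $\mathcal D=\int_0^1d$. Since $\dot V\le\varepsilon GV$, we have $V_1-C\varepsilon V_0\le V(t)\le CV_0$ on this interval.

We next show that $\varphi$ changes little. Let $\mathcal A$ denote spatial averaging over a window of length $\sqrt\nu$. Then

$$\|\varphi-\mathcal A\varphi\|_1\le\sqrt\nu\|\varphi_x\|_1\le\sqrt{dV}.$$

From $\varphi_t=\nu\varphi_{xx}-\nu\varepsilon^2\varphi z_x^2+\varepsilon\psi g$, we also obtain

$$\|\partial_t\mathcal A\varphi\|_1\le2\sqrt{dV}+d+\varepsilon GV.$$

Hence $\bar\varphi=\mathcal A\varphi(\cdot,0)$ satisfies

$$\int_0^1\|\varphi-\bar\varphi\|_1\,dt\le CX,\qquad X=\sqrt{\mathcal DV_0}+\mathcal D+\varepsilon V_0.$$

Replacing $\varphi$ by $\bar\varphi$ changes the time integral of the parenthesis in (12) by at most $CX$. After this replacement, the integral is at least $\gamma\|\bar\varphi\|_1$ by (5). Since $|\varphi|\ge\psi-1$, we have $\|\bar\varphi\|_1\ge V_1-1-CX$. For small $\varepsilon$, Young's inequality now gives

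$$V_1-V_0\le-\mathcal D-\varepsilon\gamma(V_1-1)+C\varepsilon X\le-\varepsilon\gamma(V_1-1)+C\varepsilon^2V_0.$$

If $C\varepsilon\le\gamma/2$, then $V_0\le2$ implies $V_1\le2$. Initially $V=1$, so $V\le2$ at all integer times.

(b) Let $x'=-x-2t$. At $\xi=x+t$, we have $2p=z(x,t)+z(x',t)$. If $|z(x,t)|\ge|z(x',t)|+2E$, then (11) gives $g\varphi\le(L-w)|\varphi|\le(L-w)\psi+2G$. Otherwise $\psi(x,t)\le e^{2E}\psi(x',t)$. Since $\psi\ge1$, both cases give

$$\psi_t-\nu\psi_{xx}\le\varepsilon\big(L-w(x+t)\big)\psi+C\varepsilon\,\psi(-x-2t,t). \tag{13}$$

Let $P_t=\exp(t\nu\partial_x^2)$, and again work on a unit interval. From $\psi_t-\nu\psi_{xx}\le\varepsilon G\psi$, we get $\psi(\cdot,t)\le CP_t\psi(\cdot,0)$. The operator $P_t$ commutes with translations and reflections. By the comparison principle, the last term in (13) contributes to $\psi(x,1)$ at most

$$C\varepsilon\int_0^1\big(P_1\psi(\cdot,0)\big)(-x-2t)\,dt=C\varepsilon V_0\le2C\varepsilon.$$

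The homogeneous equation associated with (13), started from the constant $1$, has value at most

$$1+\varepsilon\Big(L-\int_0^1(P_{1-t}w)(x+t)\,dt\Big)+C\varepsilon^2$$

at time one. By Fourier expansion, the integral differs from $\int w$ by at most

$$\sum_{l\ne0}|\hat w(l)|\frac{1-e^{-4\pi^2\nu l^2}}{2\pi|l|}\le G\Big(\sum_{l\ne0}\frac{(1-e^{-4\pi^2\nu l^2})^2}{4\pi^2l^2}\Big)^{1/2}.$$

This tends to zero with $\nu$. By (6), $\int w-L\ge\gamma$. We can therefore fix $\varepsilon$ and $\nu_0$ so that

$$\max\psi(\cdot,1)\le(1-\varepsilon\gamma/2)\max\psi(\cdot,0)+C\varepsilon.$$

Iteration bounds $|z|$ at integer times. Between them, $\max|z|$ increases by at most $G$. ∎

We can now state the guarantee for the controller.

**Theorem 2.** For every $\gamma>0$, there are $k,Q_0,C>0$ with the following property. Consider (2), (3) and (8), and suppose that

$$\Gamma(W_i,L)\ge\gamma U,\qquad Q_i\ge Q_0,\qquad \mathcal E_i(0)\le1,\qquad i=1,\dots,N.$$

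(a) $\mathcal E_i(t)\le C$ for all $i$ and $t\ge0$. In particular, with $T=\max_iT_i$, the constraints in R2 and R3 hold if $\rho_1,\rho_2>2CUT^2/m$ and $\sigma_1,\sigma_2>2CUT/m$.

(b) If $\kappa_{ij}=1$ and $f_{ij}=0$ for all carriages after some time $t_1$, then the limits in R1, R2 and R3 hold.

*Proof.* The closed loop is globally Lipschitz in the state, so solutions exist for all time. The trains are decoupled, and we treat one of them. By (6), $L\le1-\gamma$. Put $s=\dot e+ke/n$ with $0<k\le1$, so that $u_j=\operatorname{sat}_1(\ell^*-s_j/n)$.

(a) Define $\bar e=e+\frac kn\big(\int_0^te_1\big)\mathbf 1$. It has the same coupler deflections as $e$ and satisfies

$$\ddot{\bar e}+\Lambda(\bar e+b\dot{\bar e})=g-\dot\tau/r,\qquad g_j=\kappa_ju_j+f_j-\ell+\frac kn\dot e_1-\delta_j.$$

Consider the largest initial interval on which

$$\Big|\frac kn\dot e_1-\delta_j\Big|<\frac\gamma2,\qquad \frac kn|e_j-e_1|<n\qquad\text{for all }j. \tag{14}$$

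Lemma 2 applies to $\bar e$ there, with $G=3+F$. Put $E=C_0+3$, and note that $s_j=\dot{\bar e}_j+k(e_j-e_1)/n$. If $|p|\ge E$ at a point of $I_j$, then at the corresponding time $|s_j|\ge2n$ and $s_j$ has the sign of $p$. Hence $u_j=-\operatorname{sign}p$, and

$$(g_j+\ell)\operatorname{sign}p\le-W_j+\gamma/2.$$

This is (11) for the profile $W-\gamma/2$. Its margin is at least $\gamma/2$, because $D_\varphi\le\|\varphi\|_1$. For large $Q_0$, we have $b/(2n)\le\nu_0$. Lemmas 2 and 3 then give

$$|\dot{\bar e}_j|\le C_1n,\qquad |q_j|\le C_1n,$$

where $C_1\ge1$ does not depend on $k$.

The equation $\dot e_1=-ke_1/n+\dot{\bar e}_1$ gives $k|e_1|/n\le C_1n$. Consequently $|\dot e_j|\le2C_1n$. Also $|e_j-e_1|\le C_1n^2$. The two quantities in (14) are therefore at most $2C_1(k+cn)$ and $kC_1n$. These bounds also hold at time zero, since $\mathcal E(0)\le1$.

Choose $k$ and $1/Q_0$ at most $\gamma/(16C_1)$. Since $cn\le1/Q_0$, the inequalities (14) hold initially and never reach equality. They therefore hold for all time, which proves (a).

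(b) Part (a) gives $|s_j|\le(C_1+1)n$. Since $|\ell^*|\le1-\gamma$, we can write $u=\ell^*\mathbf 1-\Theta(t)s/n$. Here $\Theta$ is diagonal with entries in $[\theta_0,1]$, and $\theta_0=\gamma/(C_1+1)$. For $t\ge t_1$, the vector $\eta=\tau-\ell\mathbf 1$ satisfies

$$\dot\eta=-r\eta-r\Theta s/n,\qquad h=\eta-\delta. \tag{15}$$

Suppose that $\|s\|\to\infty$. Equation (15) gives $\|\eta\|\le\|s\|/n+O(1)$, and $\|s\|^2=\|\dot e\|^2+\|ke/n\|^2+O(1)$. Thus, for large $t$,

$$\|\eta\|\le2\|s\|/n,\qquad \|\dot e\|\le2\|s\|,\qquad \|h\|\le4\|s\|/n.$$

Lemma 1 then yields $\|\dot s\|\le Cn^{-1/2}\|s\|$ for large $t$, with $C$ independent of $k$. Multiplying (4) by $s$ gives

$$\langle s,\eta\rangle=b\|\dot q\|^2+\frac kn\big(\|q\|^2-\|\dot e\|^2\big)+\langle s,\delta\rangle+O(1)\ge-\Big(\frac{4k}n+2c\Big)\|s\|^2+O(1).$$

Multiplying (15) by $s$ gives

$$\langle s,\eta\rangle=-\frac1n\langle s,\Theta s\rangle+\frac1r\langle\dot s,\eta\rangle+O(1)\le\Big(-\frac{\theta_0}n+Cn^{-3/2}\Big)\|s\|^2+O(1).$$

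Hence $\theta_0\le4k+2cn+Cn^{-1/2}$. This is false if we also take $k\le\theta_0/8$ and $Q_0$ sufficiently large. Thus $s\in L^2$. Since $\dot s$ is bounded, $s\to0$. The equation $\dot e=-ke/n+s$ then gives $e\to0$ and $\dot e\to0$. ∎

## 5. Limits of Fault Tolerance

We now show that no other controller can cope with a negative margin. Part (b) of the proof uses a discrete multiplier of the kind employed by Infante and Zuazua (1999). As in Tcheugoué Tébou and Zuazua (2003), the viscous term controls the high frequencies.

**Theorem 3.** Let $W:[0,1]\to[-F,U]$ be measurable with $\Gamma(W,L)<0$, and let $\ell(t)\equiv L$. There are $\varepsilon_0,c_*,Q_0>0$, depending on $W/U$ and $L/U$, with the following property. If $Q_1\ge Q_0$ and $\|W_1-W\|_1\le\varepsilon_0U$, then there are constant $\kappa_{1j}$ and $T_1$-periodic $f_{1j}$ satisfying (3) such that

$$\limsup_{t\to\infty}|\tilde v_1(t)|\ge c_*\,Q_1\,\frac{UT_1}m \tag{16}$$

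for every initial state and all measurable inputs with $|u_{1j}|\le U$.

*Proof.* We may assume that $\dot e_1=-\tilde v_1$ is bounded. The force $h$ is bounded, and the nonconstant modes of (4) are exponentially stable. Hence $q$, $\dot q$ and $\dot e$ are bounded. Take $t_1=0$. Part (a) shows that the train vibrates strongly, and part (b) shows that the vibration reaches its head.

(a) By density and scaling, there is a real trigonometric polynomial $\varphi$ with

$$J_W(\varphi)-L|\mu|=-3,\qquad \mu=\int\varphi\le0.$$

Take $\varepsilon_0=1/\|\varphi\|_1$, and define

$$p_j(t)=\Pi_{t/n}\varphi\big((j-\tfrac12)/n\big),\qquad \kappa_j=U_j,\qquad f_j=F_j\operatorname{sign}p_j.$$

For every input, $p_j(\kappa_ju_j+f_j)\ge-W_j|p_j|$. The time mean of $|p_j|$ is $D_\varphi((j-\frac12)/M)$, and $D_\varphi$ is Lipschitz. The actuator equation gives

$$\langle p,\tau\rangle=\langle p,\kappa u+f\rangle+\langle\dot p,\tau\rangle/r+O(1),$$

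where $|\dot p_j|\le C/n$. For large $M$, it follows that

$$\langle p,\tau-L\mathbf 1\rangle\ge(2M-C)t+O(1)\ge Mt+O(1). \tag{17}$$

The function $p_j-\mu$ is a fixed finite combination of the terms

$$\cos(2\pi lt/n+\phi_l)\cos\big(2\pi l(j-\tfrac12)/n\big),\qquad l\ge1.$$

Each spatial factor is an eigenvector of $\Lambda$. Its eigenvalue $4\sin^2(\pi l/n)$ differs from $(2\pi l/n)^2$ by at most $Cn^{-4}$. Let $\Phi$ be the zero-mean primitive of $p-\mu\mathbf 1$. The entries of $\dot p+\Lambda\Phi$ are then bounded by $Cn^{-3}$, and those of $\Lambda p$ by $Cn^{-2}$. Multiplying (4) by $p$ gives

$$\begin{aligned}
\langle p,\tau-L\mathbf 1\rangle&=\langle b\Lambda p-\dot p-\Lambda\Phi,\dot e\rangle+\langle p,\delta\rangle+O(1)\\
&\le C(n^{-2}+c)\sqrt{Mt}\,\|\dot e\|+O(1).
\end{aligned}$$

Since $n^{-2}+c\le1/(nQ)$, comparison with (17) yields

$$\liminf_{t\to\infty}\frac{\|\dot e\|^2}{Mt}\ge\frac{n^2Q^2}C. \tag{18}$$

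(b) Put $q_0=0$, $H_0=\dot e_1^2$, and $H_j=q_j^2+\dot e_j\dot e_{j+1}$ for $1\le j<M$. For these $j$, equation (4) gives

$$\frac d{dt}\big[\dot e_j(q_{j-1}+q_j)\big]=H_{j-1}-H_j+\big(h_j-b(\Lambda\dot e)_j\big)(q_{j-1}+q_j).$$

Sum the first $j$ identities and integrate in time, integrating the term containing $b$ by parts. With $X^2=\|q\|^2+\|\dot e\|^2$, Lemma 1 gives

$$\begin{aligned}
\int_0^tH_j&\le\|\dot e_1\|^2+2\|h\|\|q\|+2b\|\Lambda e\|\|\dot q\|+O(1)\\
&\le\|\dot e_1\|^2+C\big(\|h\|X+\|h\|^2\big)+O(1).
\end{aligned}$$

On the other hand, $2\dot e_j\dot e_{j+1}=\dot e_j^2+\dot e_{j+1}^2-\dot q_j^2$ implies

$$\sum_{j=1}^{M-1}\int_0^tH_j\ge\tfrac12X^2-\tfrac12\|\dot q\|^2.$$

Using Lemma 1 again, together with Young's inequality, we obtain

$$X^2\le CM\|\dot e_1\|^2+Cn^2\|h\|^2+O(1).$$

Here $\|h\|^2\le CMt+2c^2X^2$ and $cn\le1/Q_0$. For large $Q_0$, the term containing $X^2$ can be absorbed on the left. Then (18) gives

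$$n^2Q^2\le C\Big(\limsup_{t\to\infty}\dot e_1^2+n^2\Big).$$

Increasing $Q_0$ once more proves (16). ∎

The three theorems give the threshold stated in the introduction.

**Corollary 1.** Let $F>0$ and $0\le L<U$. Suppose that each actuator is healthy or runaway, as in Example 2.1, and let $\alpha^*$ be given by (1).

(a) If $\alpha<\alpha^*$, there are $k,Q_0,C$ such that the conclusions of Theorem 2 hold whenever every train has $Q_i\ge Q_0$, $\mathcal E_i(0)\le1$, and at most $\alpha M_i$ runaway actuators in arbitrary positions.

(b) If $\alpha^*<\alpha\le1$ and $\ell\equiv L$, then $\lfloor\alpha M_1/2\rfloor$ runaway actuators at each end of the first train can enforce (16) against every controller, for all sufficiently large $Q_1$.

(c) Suppose that the actuators of train $i$ run away independently with probability $\alpha<(U-L)/(U+F)$. Then the margin condition of Theorem 2 holds for a fixed $\gamma>0$, with probability tending to one as $M_i\to\infty$.

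*Proof.* For a runaway fraction $\alpha$, the function $\mathcal L$ has slope $-F$ on $[0,\alpha]$ and slope $U$ on $[\alpha,1]$. If $\mathcal L(1)\ge L$, truncation removes a triangle of area $L^2/(2U)$, and

$$\Gamma^*=\tfrac12\big[(U+F)(1-\alpha)^2-F-L^2/U\big].$$

If $\mathcal L(1)<L$, then $\Gamma^*<0$. The Cauchy–Schwarz inequality gives $\alpha^*\le(U-L)/(U+F)$, so this second case occurs only for $\alpha>\alpha^*$. Thus $\Gamma^*$ has the sign of $\alpha^*-\alpha$.

Removing faults cannot decrease $\Gamma^*$, so Theorems 1(a) and 2 prove (a). The profiles in (b) converge in $L^1$ to $W^\flat$, so Theorems 1(b) and 3 prove (b).

For (c), let $\bar W=(1-\alpha)U-\alpha F>L$. Each Fourier coefficient of $W_i-\bar W$ is bounded in modulus by one of the $M_i$ normalized discrete Fourier coefficients of $(W_{ij}-\bar W)_j$. By Hoeffding's inequality and a union bound, their maximum tends to zero in probability. Theorem 1(c) gives the claim with $\gamma U=(\bar W-L)/4$. ∎

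**Remark 5.1.** A rigid train needs the healthy fraction $(F+L)/(F+U)$, which is the arithmetic mean of $1$ and $L/U$ with weights $F$ and $U$. By (1), a long, lightly damped train needs the root mean square of the same numbers with the same weights.

## 6. Numerical Example

The values in this section are evaluated from formulas and involve no simulation. Table 1 compares the two thresholds for $F=U$.

**Table 1.** Threshold fractions of runaway actuators.

| $L/U$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Rigid-body balance | 0.500 | 0.375 | 0.250 | 0.125 |
| Threshold (1) | 0.293 | 0.271 | 0.209 | 0.116 |

The wave obstruction is already present at ordinary train lengths. Take the parameters of Zhang and Chen (2022): $m=8\times10^4$ kg, $a=1.6\times10^5$ N/m, $b=600$ Ns/m and $r=50$ s$^{-1}$. Their Davis formula has $c\approx3.72\times10^{-3}$ s$^{-1}$ on $[0,92]$ m/s. Let $M=16$, $U=F=72$ kN and $v_0=60$ m/s, and let three actuators at each end run away. The mean net authority is $0.25U$ and the load is $0.13U$, so the rigid-body balance holds comfortably.

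Repeat part (a) of the proof of Theorem 3 with the exact mode

$$p_j=\cos\frac{\pi(j-1/2)}{16}\,\cos\omega t,\qquad \lambda=4\sin^2\frac\pi{32},\qquad \omega=\sqrt{a\lambda/m}.$$

The load drops out because $\sum_jp_j=0$. The runaway carriages account for the fraction $\sin(3\pi/16)$ of $\sum_j|p_j|$, and $\limsup|\tau_j|\le U$. Under every controller, therefore,

$$\limsup_{t\to\infty}\max_j|v_j-v_0|\ge\frac{U\,[\,2\sin(3\pi/16)-1-\omega/r\,]}{b\lambda+mc}\approx23.7\ \text{m/s}.$$

## 7. Conclusion

For long, lightly damped trains with identical carriages and bounded actuators, the sign of the margin (5) separates the fault arrangements that can be contained from those that cause resonance under every controller. A decentralized saturated controller handles the first class without fault diagnosis. The worst arrangement places the weakest carriages at both ends and gives the threshold (1).

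The constants $C$ and $Q_0$ have not been evaluated, so Theorem 2 does not certify any particular train numerically. The case of zero margin and trains with unequal carriages remain open.
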